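# Reversible Domination Tests for the Maximum-Weight Connected Subgraph Problem: Completeness for Prize-Independent Reductions and an Unconditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduction tests for the maximum-weight connected subgraph problem that rest on dominating connected sets never look at the values of the positive vertex weights, the prizes. This article asks whether they account for every reduction with this property. If they may also be applied backwards, the answer is yes. Two instances with the same, pairwise non-adjacent, positive vertices have equal optimal values for all prizes if and only if one can be turned into the other by deleting and inserting dominated vertices and edges. Dominating sets of size at most two suffice.

However, long derivations cannot be avoided. We construct $n$-vertex instances $G$ with a vertex $v$ that lies in no optimal solution for any prizes, such that passing from $G$ to $G-v$ takes $2^{\Omega(n^{1/14})}$ steps. This bound needs no complexity assumption. It persists if one also allows max-weight domination, all insertions that preserve the optimal value for all prizes, and all deletions of non-positive vertex sets that have a small neighborhood and preserve the connection costs within that neighborhood. The proof converts a derivation into a monotone circuit.

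## 1 Introduction

The *maximum-weight connected subgraph problem* (MWCSP) asks for a connected subgraph of largest total weight in a graph with rational vertex weights. Its exact solution depends heavily on reduction techniques, which shrink an instance before and during branch-and-cut [4, 11, 13]. Successive articles have added ever stronger tests, so one would like to know whether some collection of tests is already complete.

Rehfeldt and Koch [11], generalizing earlier tests [4, 13], introduced *dominating connected sets*. A non-positive vertex, or an edge between two such vertices, can be deleted if a connected set that is no more expensive reaches all its neighbors. In contrast to the bottleneck and bound-based tests of the same article, this criterion does not depend on the positive weights. It remains valid however these are changed, as long as they stay positive. This suggests two questions. Can every reduction with this property be composed of domination steps and their inverses? And if so, how many steps are needed?

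Reduction rules have been studied as rewriting systems before, with a focus on confluence; see [7] for the Steiner tree problem and [3] for kernelization. The closest work is that of Figiel et al. [5], who apply rules for vertex cover backwards and show experimentally that smaller instances can be reached in this way. A classic example of a complete graph calculus is that of Hajós for non-colorability. Superpolynomial lower bounds for it are equivalent to such bounds for extended Frege proofs [9]. We are not aware of a completeness theorem, or of a superpolynomial lower bound on derivation length, for reductions of the MWCSP or the Steiner tree problem.

This article provides both for reductions that are valid for all prizes. Section 2 shows that the two domination tests and their inverses are complete for such reductions (Theorem 5). Section 3 encodes unsatisfiable constraint systems as redundant vertices. Section 4 shows that the removal of such a vertex can take $2^{\Omega(n^{1/14})}$ steps, even with considerably stronger rules (Theorem 11). The last part of that proof is the known passage from communication protocols to monotone circuits [6, 8, 10], followed by the bound of Alon and Boppana [1]. The new ingredient is the extraction of a protocol from an arbitrary derivation.

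### 1.1 Preliminaries and Notation

Fix a finite, non-empty set $T$ of *positive* vertices. A *network* is a simple graph $G=(V,E)$ with $T\subseteq V$ and costs $w:V\to\mathbb{Q}_{\ge0}$ that vanish on $T$. The vertices in $V\setminus T$ are called *non-positive*, and their names are immaterial. A network need not be connected. It is assumed throughout that no edge joins two positive vertices; such an edge can be contracted, or subdivided by a vertex of cost $0$.

*Prizes* $p\in\mathbb{Q}_{>0}^T$ turn $G$ into an MWCSP instance, with weights $p$ on $T$ and $-w$ elsewhere. Its optimal value is denoted by $\mathrm{opt}(G,p)$, with the empty solution being allowed. Two networks are *equivalent* if their optimal values agree for all prizes.

A vertex set is *connected* if it is non-empty and induces a connected subgraph. For $W\subseteq V$ let $w(W):=\sum_{x\in W}w(x)$, let $N(W)$ be the set of vertices outside $W$ with a neighbor in $W$, and let $N[W]:=W\cup N(W)$. We write $A+h$ for $A\cup\{h\}$. For non-empty $A\subseteq V$ define the *connection cost*
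$$\sigma_G(A):=\min\{w(S)\mid S\text{ connected},\ A\subseteq S\},$$
with $\min\emptyset=\infty$.

**Proposition 1.** *Two networks $G,G'$ are equivalent if and only if $\sigma_G(A)=\sigma_{G'}(A)$ for all non-empty $A\subseteq T$.*

The routine proof is given in Appendix A.1.

## 2 A Calculus of Reductions

### 2.1 Rules and Derivations

Let $W\subseteq V\setminus T$. Following [11], a connected set $X\subseteq V\setminus W$ *dominates* $W$ if $N(W)\subseteq N[X]$. Proposition 8 of [11] yields two rules.

- **(V)** Delete a non-positive vertex $x$ if $W=\{x\}$ is dominated by a set $X$ with $w(X)\le w(W)$.
- **(E)** Delete an edge $\{x,y\}$ between non-positive vertices if $W=\{x,y\}$ is dominated by a set $X$ with $w(X)\le w(W)$.

A *derivation* is a sequence of networks in which, of any two consecutive ones, one arises from the other by (V) or (E). Thus dominated vertices and edges may also be inserted, and every derivation can be reversed.

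The lower bound will hold for a larger set of rules. Let $b\in\mathbb{N}$.

- **(M)** Delete a non-empty set $W\subseteq V\setminus T$ that is dominated by a set $X$ with $w(X)\le\min_{x\in W}w(x)$.
- **(L$_b$)** Delete a set $W\subseteq V\setminus T$ with $|N(W)|\le b$ if $\sigma_{G-W}(D)=\sigma_G(D)$ for all non-empty $D\subseteq N(W)$.
- **(I)** Insert an edge, or a non-positive vertex with arbitrary cost and neighbors, provided that the result is an equivalent network.

Rule (M) is the max-weight domination test [11, Proposition 9] and includes (V). A sequence of forward applications of (E), (M), (L$_b$), and (I) is called a *$b$-extended derivation*.

**Proposition 2.** *Let $G'$ arise from $G$ by (E), (M), or (L$_b$), applied to $W$. Then $\sigma_{G'}(A)=\sigma_G(A)$ for all non-empty $A\subseteq V\setminus W$. In particular, $G$ and $G'$ are equivalent.*

*Proof.* Since $G'\subseteq G$, only "$\le$" needs to be shown. Let $S\supseteq A$ be connected in $G$. Nothing needs to be done if $S\cap W=\emptyset$, or in the case of (E) if $W\not\subseteq S$.

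Otherwise, each component of $S\setminus W$ meets $N(W)$. For (E) and (M) the set $(S\setminus W)\cup X$ is therefore connected in $G'$, and it costs at most $w(S)$.

For (L$_b$) let $K$ be a component of $S\cap W$ and let $D:=N(K)\cap S$. Then $\emptyset\ne D\subseteq N(W)$, and $K\cup D$ is connected. Hence $G-W$ has a connected set $Y\supseteq D$ with $w(Y)\le w(K)+w(D)$. The set $(S\setminus K)\cup Y$ is connected, costs at most $w(S)$, and meets $W$ in $(S\cap W)\setminus K$. Repeat this *exchange* for the other components. □

Consequently, the inverses of (V) and (E) are special cases of (I), and every derivation is $b$-extended.

Extended derivations also cover local replacement rules. Suppose that a set $W$ of non-positive vertices, attached to a set $Z$ of at most $b$ vertices, is replaced by another such set $W'$. Suppose further that the pieces on $W\cup Z$ and on $W'\cup Z$ have the same connection costs on all subsets of $Z$. The above exchange shows that this replacement amounts to $|W'|$ steps (I) and one step (L$_b$).

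### 2.2 Completeness

A single backward step already strengthens rule (E), in that $X$ may now meet $W$.

**Proposition 3.** *Let $e=\{x,y\}$ be an edge between non-positive vertices and let $W:=\{x,y\}$. Let $X$ be connected in $G-e$, with $N(W)\subseteq N[X]$ and $w(X)\le w(W)$. Then $G-e$ can be derived from $G$ in three steps, with dominating sets of sizes $2$, $1$, and $|X|$.*

*Proof.* Insert a vertex $x^\star$ of cost $w(W)$ with neighborhood $N(W)$; it is dominated by $W$. Delete $e$, with dominating set $\{x^\star\}$. Finally, delete $x^\star$, with dominating set $X$. □

The next aim is a normal form without edges between non-positive vertices. It resembles the familiar description of Steiner trees by full components.

**Transformation 1** (Network to normal form)**.**
**Input:** A network $G$
**Output:** A network $H(G)$

1. Create a vertex $[C]$ of cost $w(C)$ for each connected set $C$ of $G$. Identify $[\{x\}]$ with $x$.
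2. Join distinct vertices $[C]$ and $[C']$ if $C\cup C'$ is connected. Call the result $\hat G$.
3. Remove all edges between non-positive vertices and **return** the remaining network.

In $H(G)$ the neighbors of a non-positive vertex $[C]$ are precisely the vertices in $T\cap N[C]$.

**Proposition 4.** *If $G$ has $n$ vertices, then $H(G)$ can be derived from $G$ in at most $2^n+3\binom{2^n}{2}$ steps, with dominating sets of size at most two.*

*Proof.* The singletons induce $G$ in $\hat G$. Insert the other vertices $[C]$ in order of non-decreasing $|C|$, each with its edges to the vertices already present. To justify the insertion, write $C=C'+y$ with $C'$ connected and $y\notin C'$. The set $X:=\{[C'],y\}$ is connected and costs $w(C)$. If a connected set $D$ meets $C$ or is adjacent to it, then the same is true with $C'$ or $\{y\}$ in place of $C$. So $X$ dominates $[C]$, and one arrives at $\hat G$.

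Next, delete the edges $\{[C],[C']\}$ between non-positive vertices in order of non-decreasing $|C|+|C'|$. Let $U:=C\cup C'$. Since $w(U)\le w(C)+w(C')$, Proposition 3 applies with $X:=\{[U]\}$ once it is shown that each current neighbor $[D]$ of $\{[C],[C']\}$ lies in $N[X]$.

By symmetry, assume that $[D]$ is adjacent to $[C]$. The claim is clear if $U=C$ or $U=D$. Otherwise, $\{[D],[U]\}$ is an edge of $\hat G$. If $[D]$ is positive, this edge is never deleted. If not, the edge $\{[D],[C]\}$ is still waiting to be deleted, so
$$|D|+|U|>|D|+|C|\ge|C|+|C'|.$$
Hence $\{[D],[U]\}$ is still present as well. □

This leads to the first main result.

**Theorem 5.** *Two networks $G,G'$ are equivalent if and only if $G'$ can be derived from $G$. If both have at most $n$ vertices, then $4^{n+1}$ steps with dominating sets of size at most two suffice.*

*Proof.* Derivations preserve equivalence by Proposition 2. Conversely, let $G$ and $G'$ be equivalent, and regard the non-positive vertices of $H(G)$ and $H(G')$ as distinct.

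Consider a non-positive vertex $[C']$ of $H(G')$ with neighborhood $A\subseteq T$. If $|A|\le1$, it is dominated by a single positive vertex. Otherwise, since $C'\cup A$ is connected in $G'$, Proposition 1 gives
$$\sigma_G(A)=\sigma_{G'}(A)\le w(C').$$
A set $C$ attaining $\sigma_G(A)$ yields a non-positive vertex $[C]$ of $H(G)$ that is adjacent to all of $A$ and costs at most $w(C')$.

Thus all non-positive vertices of $H(G')$ can be inserted into $H(G)$. By symmetry, those of $H(G)$ can then be deleted. Together with Proposition 4 for $G$, and its reversal for $G'$, one obtains a derivation with at most $2\cdot2^n+6\binom{2^n}{2}+2\cdot 2^n\le4^{n+1}$ steps. □

Finding a dominating set is $\mathcal{NP}$-hard in general [11, Proposition 10]. By Theorem 5, large dominating sets can only shorten derivations; they do not make further networks derivable.

On the other hand, neither (E) nor the backward steps can be dropped. Let $T=\{t_1,t_2\}$, and consider the path $t_1,x,y,t_2$ with $w(x)=w(y)=1$ and the equivalent path $t_1,z,t_2$ with $w(z)=2$. Neither is a subnetwork of the other. Moreover, (V) and its inverse do not change whether $T$ can be connected by vertices of cost at most $1$.

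## 3 From Constraint Systems to Redundant Vertices

Let $J$ be a finite set of variables, with finite domains $\Lambda_j$ of size at least two. A *pattern* is an assignment of values to some of the variables. A family $\mathcal P$ of patterns is *covering* if each complete assignment extends one of its members. In other words, the constraints that forbid these patterns are unsatisfiable.

**Transformation 2** (Covering family to network)**.**
**Input:** A covering family $\mathcal P$
**Output:** A network $G_{\mathcal P}$ with a distinguished vertex $v$

1. Set $M:=|J|+1$.
2. For each $j\in J$ add a positive vertex $u_j$. For each $a\in\Lambda_j$ add a positive vertex $t_{j,a}$ and a *selector* $c_{j,a}$ of cost $1$ that is adjacent to $u_j$ and $t_{j,a}$.
3. For each $P\in\mathcal P$ add a *hub* $z_P$ of cost $M$. Join it to $c_{j,a}$ if $P$ does not assign $j$ or if $P(j)=a$.
4. Add a vertex $v$ of cost $M+\frac12$ that is adjacent to all selectors.
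5. **Return** the resulting network.

**Proposition 6.** *For no prizes is $v$ contained in an optimal solution. In particular, $G_{\mathcal P}$ and $G_{\mathcal P}-v$ are equivalent.*

*Proof.* The set $\{v\}$ is worse than the empty solution. Let $S$ be any other connected set containing $v$. For each variable $j$ with a selector in $S$, choose one such selector $c_{j,a_j}$ and add $u_j$ to $S$. Extend the values $a_j$ to a complete assignment, and let $P\in\mathcal P$ be a pattern that this assignment extends. Replace $v$ by $z_P$.

Each former neighbor $c_{j,a}$ of $v$ in $S$ is connected to $z_P$ by way of $u_j$ and $c_{j,a_j}$. So the new set is connected, and its weight has grown by at least $\frac12$. □

Rule (V) does not apply to $v$ if $|J|\ge2$ and no pattern is empty. Indeed, a dominating set of cost at most $M+\frac12$ would have to be a single hub, and each hub misses a selector.

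Still, the construction itself is no obstacle to short derivations. Say that a pattern $P$ *follows* from patterns $P_a$, $a\in\Lambda_j$, if $P$ does not assign $j$ and $P_a\subseteq P\cup\{j\mapsto a\}$ for all $a$. For Boolean variables this is resolution with weakening.

**Proposition 7.** *Let all domains have size at most $d$. If the empty pattern can be obtained from $\mathcal P$ by $r$ such inferences, then $G_{\mathcal P}-v$ can be derived from $G_{\mathcal P}$ in at most $2r(3d+1)+1$ steps.*

A proof is provided in Appendix A.2.

## 4 A Lower Bound on Derivation Length

Throughout this section let $J$ be partitioned into sets $J_1,J_2$ with at least two variables each. Assignments $\varphi$ of $J_1$ and $\psi$ of $J_2$ are represented by
$$A_\varphi:=\{t_{j,\varphi(j)}\mid j\in J_1\},\qquad B_\psi:=\{t_{j,\psi(j)}\mid j\in J_2\}.$$
The letters $A$ and $B$ will always denote sets of these two kinds.

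The idea is to follow, through the whole derivation, a vertex at which a cheap connection of $A$ meets a cheap connection of $B$. Initially this vertex is $v$. In the end it must be a hub, and thereby names a pattern. In between, it can be updated with little information about $B$.

### 4.1 Splitting Vertices

For a network $H$ and $h\in V(H)$ define the *split cost*
$$s_H(h;A,B):=\sigma_H(A+h)+\sigma_H(B+h)-w(h).$$

**Proposition 8.**

1. *If $H$ is equivalent to $G_{\mathcal P}$, then each connected set of $H$ that meets both $A$ and $B$ costs at least $M$.*
2. *If $H$ is a subnetwork of $G_{\mathcal P}-v$ and $s_H(h;A_\varphi,B_\psi)<2M$, then $h$ is a hub $z_P$ and $(\varphi,\psi)$ extends $P$.*

*Proof.* In $G_{\mathcal P}$ each path between vertices belonging to different variables passes through a hub or through $v$. Together with Proposition 1 this proves the first claim.

For the second, let $S_1$ and $S_2$ attain $\sigma_H(A_\varphi+h)$ and $\sigma_H(B_\psi+h)$. Each $S_i$ contains a hub and the $|J_i|$ selectors prescribed by its assignment. If $h$ were not a hub, the split cost would be at least $2M+|J|-1$. So $h=z_P$ for some $P$.

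The connected set $S_1\cup S_2$ costs less than $2M=M+|J|+1$. Its only non-positive vertices are therefore $z_P$ and the $|J|$ prescribed selectors. Each of these selectors must then be adjacent to $z_P$, which means that $(\varphi,\psi)$ extends $P$. □

When a deletion destroys the current vertex, a successor has to be found in the set that replaces it. To this end, let $Y$ be a tree in $H$. A *branch* is a pair $(K,y)$ of a connected set $K$ and a *port* $y\in K\cap V(Y)$. Its cost is $w(K)-w(y)$. An *$A$-system* is a family of branches whose sets each meet $A$ and together cover $A$. Its cost is the sum of the costs of its branches. $B$-systems are defined likewise.

**Proposition 9.** *Let $H$ be equivalent to $G_{\mathcal P}$. Consider a tree $Y$ in $H$ with an $A$-system and a $B$-system. Let $\gamma$ be the sum of $w(V(Y))$ and the costs of both systems, and assume that $\gamma<2M$. Let $Y_A$ be the smallest subtree of $Y$ that contains the ports of the $A$-system, and let $y'$ be any port of the $B$-system. Then the vertex $h'$ of $Y_A$ that is nearest to $y'$ in $Y$ satisfies*
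$$s_H(h';A,B)\le\gamma.$$

*Proof.* Define $Y_B$ analogously, and suppose that $Y_A$ and $Y_B$ share an edge $e$. By their minimality, each of the two components of $Y-e$ contains a port of each system. Add to each component one corresponding branch of each system. This yields two connected sets that each meet $A$ and $B$, and whose costs sum to at most $\gamma<2M$. This contradicts Proposition 8.

Hence $Y_A$ and $Y_B$ share at most one vertex. If there is such a vertex, the path from $y'$ to it lies in $Y_B$ and contains $h'$, so it equals $h'$. In either case, the union $Y_B'$ of $Y_B$ and the path from $y'$ to $h'$ meets $Y_A$ exactly in $h'$.

Add the $A$-system to $Y_A$ and the $B$-system to $Y_B'$. One obtains connected sets containing $A+h'$ and $B+h'$ whose costs sum to at most $\gamma+w(h')$. □

Note that $h'$ depends on the $B$-system only through one port. This observation is the key to the next result.

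**Proposition 10.** *Let $H$ be equivalent to $G_{\mathcal P}$, let $H'$ arise from $H$ by (E), (M), (L$_b$), or (I), and let $h\in V(H)$. There is a function $\mathrm{msg}(B)$ with at most $\max\{2|V(H)|,2^b\}$ values, and a function $\mathrm{next}(A,m)$ with values in $V(H')$, such that*
$$s_{H'}\big(\mathrm{next}(A,\mathrm{msg}(B));A,B\big)\le s_H(h;A,B)$$
*whenever the right-hand side is less than $2M$.*

*Proof.* For an insertion one can always answer $h$. By Proposition 2 the same is true for a deletion with $h\notin W$. So let $h\in W$.

Only sets $A$ and $B$ that can be connected to $h$ are relevant. For each such $A$ fix a set $S_A$ attaining $\sigma_H(A+h)$, and for each such $B$ a set $S_B$ attaining $\sigma_H(B+h)$. Thus
$$s:=s_H(h;A,B)=w(S_A)+w(S_B)-w(h).$$
In the following, Proposition 9 will be applied in $H'$.

*Rules (M) and (E).* Fix a spanning tree $Y$ of the dominating set $X$. Each component $C$ of $S_A\setminus W$ meets $N(W)$, so $C+y$ is connected for some $y\in X$. Choosing one branch $(C+y,y)$ for each component that meets $A$ gives an $A$-system of cost at most $w(S_A\setminus W)$. It depends on $A$ only. Construct a $B$-system in the same way. Then
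$$\gamma\le w(S_A)+w(S_B)-w(S_A\cap W)-w(S_B\cap W)+w(X).\tag{1}$$

For (M), both intersections contain $h$, and $w(X)\le w(h)$. So (1) gives $\gamma\le s$. Let $\mathrm{msg}(B)$ be one port of the $B$-system, and answer with the vertex $h'$ from Proposition 9.

For (E), the message additionally states whether $W\subseteq S_B$. If neither $S_A$ nor $S_B$ contains $W$, both sets remain connected in $H'$, and the answer is $h$. Otherwise,
$$w(S_A\cap W)+w(S_B\cap W)\ge w(h)+w(W)\ge w(h)+w(X).$$
So again $\gamma\le s$, and the answer is $h'$.

*Rule (L$_b$).* Apply the exchange from the proof of Proposition 2 to the components of $S_A\cap W$ that do not contain $h$. In this way one may assume that $K_A:=S_A\cap W$ is connected. For each component $C$ of $S_A\setminus W$ that meets $A$, choose a port $y\in C\cap N(K_A)$. Let $D_A\subseteq N(W)$ be the set of these ports. The branches $(C,y)$ cost at most
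$$w(S_A)-w(K_A)-w(D_A)$$
in total. Define $K_B$ and $D_B$ likewise, and set $\mathrm{msg}(B):=D_B$.

Since $h\in K_A\cap K_B$, the set $K_A\cup K_B\cup D_A\cup D_B$ is connected in $H$. By the condition of (L$_b$), a cheapest tree $Y$ in $H'$ that contains $D_A\cup D_B$ satisfies
$$w(V(Y))\le w(K_A)+w(K_B)-w(h)+w(D_A)+w(D_B).$$
Hence $\gamma\le s$. The tree $Y$ and a port $y'\in D_B$ can be chosen from $A$ and the message alone. The answer is the vertex $h'$ from Proposition 9. □

### 4.2 From Derivations to Monotone Circuits

A *monotone circuit* consists of AND and OR gates with two inputs each. The following is a special case of the bound of Alon and Boppana [1]; see also [2, 8].

> There is a $\kappa>0$ such that the following holds for all large $k$. Each monotone circuit in the edge variables of graphs on $k^2$ vertices that accepts all graphs with a $k$-clique and rejects all $(k-1)$-colorable graphs has at least $2^{\kappa\sqrt k}$ gates.

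One can now establish the second main result.

**Theorem 11.** *There is an $\varepsilon>0$ such that for infinitely many $n$ there is an $n$-vertex network $G$ with a non-positive vertex $v$ that has the following properties.*

1. *For no prizes is $v$ contained in an optimal solution.*
2. *For $b\le\varepsilon n^{1/14}$, each $b$-extended derivation from $G$ to a subnetwork of $G-v$ has at least $2^{\varepsilon n^{1/14}}$ steps.*

*In particular, the bound holds for derivations by (V), (E), and their inverses.*

*Proof.* We use the usual encoding of the fact that a $k$-clique is not $(k-1)$-colorable [8]. Let $J_1$ consist of variables $q_1,\dots,q_k$ with domain $\{1,\dots,k^2\}$. Let $J_2$ consist of variables $f_1,\dots,f_{k^2}$ with domain $\{1,\dots,k-1\}$. For all $i<j$, all $a\ne a'$, and all colors $\chi$, let $\mathcal P$ contain the patterns
$$(q_i=a,\ q_j=a)\qquad\text{and}\qquad(q_i=a,\ q_j=a',\ f_a=\chi,\ f_{a'}=\chi).$$
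This family is covering by the pigeonhole principle. The network $G:=G_{\mathcal P}$ has $n=\Theta(k^7)$ vertices, and the first claim is Proposition 6.

From now on only injective assignments $\varphi$ are considered. With $A=A_\varphi$ associate the graph $\Gamma_A$ whose edges form a clique on the image of $\varphi$. With $B=B_\psi$ associate the graph $\Gamma_B$ that joins all pairs of vertices colored differently by $\psi$.

Let $G=G_0,\dots,G_\ell$ be a $b$-extended derivation with $G_\ell\subseteq G-v$. All $G_i$ are equivalent to $G$ and have at most $n+\ell$ vertices. The costs of inserted vertices are arbitrary rationals, so connection costs will be rounded. Set
$$\delta:=\frac1{2(\ell+1)},\qquad\theta_i:=2M-\frac12+i\delta,$$
and note that $\theta_i<2M$ for $i\le\ell$.

A *state* of level $i$ is a triple $\tau=(i,h,\alpha)$ with $h\in V(G_i)$ and $\alpha\in\delta\mathbb Z\cap[0,2M]$. Define
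$$\mathcal A_\tau:=\{A\mid\sigma_{G_i}(A+h)-w(h)\le\alpha\},\qquad\mathcal B_\tau:=\{B\mid\sigma_{G_i}(B+h)\le\theta_i-\alpha\}.$$
For all $A\in\mathcal A_\tau$ and $B\in\mathcal B_\tau$ it holds that $s_{G_i}(h;A,B)\le\theta_i$. Call $\tau$ *live* if both families are non-empty.

By downward induction on the level, we construct for each live state $\tau$ a monotone function $g_\tau$ such that
$$g_\tau(\Gamma_A)=1\ \text{ for all }A\in\mathcal A_\tau,\qquad g_\tau(\Gamma_B)=0\ \text{ for all }B\in\mathcal B_\tau.\tag{2}$$

First, let $\tau=(\ell,h,\alpha)$ be live. By Proposition 8, $h$ is a hub $z_P$, and all pairs of assignments represented in $\mathcal A_\tau\times\mathcal B_\tau$ extend $P$. Since $\varphi$ is injective, $P$ is of the second type. The variable of the edge $\{a,a'\}$ named by $P$ satisfies (2).

Next, let $\tau=(i,h,\alpha)$ be live with $i<\ell$. Apply Proposition 10 to $G_i$, $G_{i+1}$, and $h$. For $A\in\mathcal A_\tau$ and $m\in\mathrm{msg}(\mathcal B_\tau)$ let $h':=\mathrm{next}(A,m)$. Let $\alpha'$ be the value $\sigma_{G_{i+1}}(A+h')-w(h')$, rounded up to a multiple of $\delta$. Each $B\in\mathcal B_\tau$ with $\mathrm{msg}(B)=m$ satisfies $s_{G_{i+1}}(h';A,B)\le\theta_i$, and hence
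$$\sigma_{G_{i+1}}(B+h')\le\theta_i-(\alpha'-\delta)=\theta_{i+1}-\alpha'.$$
In particular, $0\le\alpha'<2M$. So $\tau(A,m):=(i+1,h',\alpha')$ is a live state, whose two families contain $A$ and all these $B$. Define
$$g_\tau:=\bigwedge_{m\in\mathrm{msg}(\mathcal B_\tau)}\ \bigvee_{A\in\mathcal A_\tau}g_{\tau(A,m)}.$$
For $A\in\mathcal A_\tau$ each disjunction has a term that accepts $\Gamma_A$. For $B\in\mathcal B_\tau$ all terms of the disjunction with index $\mathrm{msg}(B)$ reject $\Gamma_B$. Thus (2) holds.

Now consider $\tau_0:=(0,v,|J_1|)$. In $G$ one has
$$\sigma_G(A+v)-w(v)\le|J_1|,\qquad\sigma_G(B+v)\le M+\tfrac12+|J_2|=\theta_0-|J_1|.$$
So the families of $\tau_0$ contain all $A$ and all $B$. By (2) and monotonicity, $g_{\tau_0}$ accepts all graphs with a $k$-clique and rejects all $(k-1)$-colorable graphs.

It remains to count gates. Since $M\le n$, each level has at most
$$R:=(n+\ell)\big(4M(\ell+1)+1\big)=O\big((n+\ell)^3\big)$$
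states. After repeated terms are removed, each disjunction has at most $R$ terms. Each conjunction has at most $2^{b+1}(n+\ell)$ terms. The circuit for $g_{\tau_0}$ therefore has at most
$$\ell\cdot R^2\cdot2^{b+1}(n+\ell)=O\big(2^b(n+\ell)^8\big)$$
gates. This number is at least $2^{\kappa\sqrt k}$. For $b\le\kappa\sqrt k/2$ and large $k$ it follows that $\ell\ge2^{\kappa\sqrt k/17}$. Since $n=\Theta(k^7)$, the theorem holds for sufficiently small $\varepsilon$. □

The opposite direction, from $G-v$ to $G$, is a single application of (I). So the difficulty is specific to deletion, and it remains even if an oracle approves every harmless insertion.

## 6 Conclusion and Outlook

The vertex and edge domination tests of [11], applied in both directions, generate every reduction that keeps the positive vertices and preserves the optimal value for all prizes. A further rule of this kind can only abbreviate derivations. Such abbreviations are needed, however. Neither max-weight domination nor any family of local replacement rules of bounded size, in the sense of Section 2.1, brings all derivations down to polynomial length.

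Both results concern prize-independent reductions only. They say nothing about tests that exploit given prizes, such as the bottleneck distance and bound-based tests of [11], or about techniques that presuppose a fixed terminal set [12]. Moreover, Theorem 11 bounds the effort of reaching a subnetwork of $G-v$. It does not say that $G$ is hard to solve.

Several questions remain. No attempt has been made to optimize the exponent $1/14$, and it is open whether some derivations need $2^{\Omega(n)}$ steps. The derivations of Theorem 5 pass through exponentially large networks, and one may ask whether polynomially many vertices always suffice. Finally, it could be worthwhile to test short derived rules, such as that of Proposition 3, in practice.

## References

[1] N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7(1):1–22, 1987.

[2] J. Błasiok and L. Meierhöfer. Hardness of clique approximation for monotone circuits. arXiv:2501.09545, 2025.

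[3] H. Ehrig, C. Ermel, F. Hüffner, R. Niedermeier, and O. Runge. Confluence in data reduction: bridging graph transformation and kernelization. *Computability*, 2(1):31–49, 2013.

[4] M. El-Kebir and G. W. Klau. Solving the maximum-weight connected subgraph problem to optimality. arXiv:1409.5308, 2014.

[5] A. Figiel, V. Froese, A. Nichterlein, and R. Niedermeier. There and back again: On applying data reduction rules by undoing others. arXiv:2206.14698, 2022.

[6] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3(2):255–265, 1990.

[7] J. H. Kingston and N. P. Sheppard. On reductions for the Steiner problem in graphs. *Journal of Discrete Algorithms*, 1(1):77–88, 2003.

[8] J. Krajíček. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic*, 62(2):457–486, 1997.

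[9] T. Pitassi and A. Urquhart. The complexity of the Hajós calculus. *SIAM Journal on Discrete Mathematics*, 8(3):464–483, 1995.

[10] A. A. Razborov. Unprovability of lower bounds on circuit size in certain fragments of bounded arithmetic. *Izvestiya: Mathematics*, 59(1):205–227, 1995.

[11] D. Rehfeldt and T. Koch. Combining NP-hard reduction techniques and strong heuristics in an exact algorithm for the maximum-weight connected subgraph problem. ZIB Report 17-45, revised version, 2018.

[12] D. Rehfeldt and T. Koch. Implications, conflicts, and reductions for Steiner trees. *Mathematical Programming*, 197:903–966, 2023.

[13] D. Rehfeldt, T. Koch, and S. J. Maher. Reduction techniques for the prize-collecting Steiner tree problem and the maximum-weight connected subgraph problem. *Networks*, 73:206–233, 2019.

## A Further Proofs

### A.1 Proof of Proposition 1

*Proof.* A connected set $S$ has weight $p(S\cap T)-w(S)$. Since prizes are positive, it follows that
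$$\mathrm{opt}(G,p)=\max\Big\{0,\ \max_{\emptyset\ne A'\subseteq T}\big(p(A')-\sigma_G(A')\big)\Big\}.$$
So the connection costs determine the optimal values.

Conversely, fix a non-empty $A\subseteq T$, and let $p$ equal $\lambda>0$ on $A$ and $\eta>0$ on $T\setminus A$. A set $A'\supseteq A$ satisfies $\sigma_G(A')\ge\sigma_G(A)$, and any other set $A'$ misses a prize $\lambda$. Therefore,
$$\min\{\sigma_G(A),\lambda\}-\eta|T|\ \le\ p(A)-\mathrm{opt}(G,p)\ \le\ \sigma_G(A).$$
Letting $\eta\to0$ and $\lambda\to\infty$ recovers $\sigma_G(A)$ from the optimal values. □

### A.2 Proof of Proposition 7

*Proof.* Hubs for inferred patterns are defined as in Transformation 2. Let $P$ follow from the patterns $P_a$, $a\in\Lambda_j$, and consider a network that contains their hubs and an additional hub $z_P$. We show that $z_P$ can be deleted in at most $3d+1$ steps.

For each $a\in\Lambda_j$ in turn, delete the edge $\{z_P,c_{j,a}\}$ by Proposition 3 with
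$$X:=\{z_{P_a},c_{j,a},u_j\}.$$
This set is connected and costs $M+1$. It contains $c_{j,a}$, so $N[X]$ contains all neighbors of that vertex. A neighbor of $z_P$ is either a selector of $j$, and then adjacent to $u_j$, or a selector of another variable, and then adjacent to $z_{P_a}$. Once all these edges are gone, $z_P$ is dominated by any one of the hubs $z_{P_a}$ and can be deleted.

By reversing this procedure, insert the hubs of the $r$ inferred patterns in the order of inference. The hub of the empty pattern dominates $v$ and is cheaper, so $v$ can be deleted. Finally, delete the inserted hubs in the opposite order. □
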